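# Minimal Average Number of Closed Patterns in Databases of Given Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Closed patterns are mined because real data are correlated, yet their number has mainly been analysed for independent cells. We determine how small this number can be under arbitrary correlations, when the numbers of items and transactions are polynomially related. Take any random database whose entropy is at least that of the Bernoulli model of fixed parameter $p\le 1/2$. We prove that it has on average at least as many closed patterns as this model, *up to a polynomial factor and for every frequency threshold*. When a positive entropy per cell and a density are both prescribed, we find the minimal exponent for sublinear thresholds, and the minimal order for non-critical proportional thresholds. These results come from a deterministic theorem: a database with few closed patterns is a cheaply described union of tiles plus a residue whose density we bound optimally. We also obtain the number of closed patterns of Markovian databases with positive transitions, up to a polynomial factor.

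## 1 Introduction

A database is a list of *transactions*, each of which is a set of *items*. Its *closed patterns* determine all the frequent patterns and their frequencies. They are also the concepts of its Galois lattice and the maximal bicliques of its bipartite graph. Their number governs the cost of mining them.

Lhote, Rioult and Soulet [9] started the average analysis of this number. For a Bernoulli database and a proportional threshold, they found that it is polynomial in the number of items. They stressed that this model misses the correlations that make closed patterns useful, and they asked about fixed thresholds and about other models.

The first question is now settled for independent cells. Emilion and Lévy [3] gave exact formulas, Sakurai [11] proved a superpolynomial lower bound, and Bodini [1] obtained an asymptotic equivalent and concentration. Frequent patterns have been counted for more general sources [8], but we know of no comparable result for closed patterns. In particular, it was not known whether well chosen correlations could give polynomially many closed patterns at a fixed threshold while keeping a positive entropy per cell.

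In this article, we treat all the models at once and show that this is impossible. Among the models of given entropy, a Bernoulli model has the fewest closed patterns, up to a polynomial factor. When the density is also given, the minimal exponent depends on a single quantity, the *entropy per zero*. No independence is assumed, even between transactions.

The reason is that a database with few closed patterns can be compressed by tiles. Tilings [5] and pattern-based compression [13] are standard tools in data mining. In graph theory, greedy removal of bicliques was used in [2], and optimal decompositions are known for graphs of given density [7]. To our knowledge, none of these works bounds the compression in terms of the number of closed patterns.

Our proofs use three classical ideas: the double counting of Kővári, Sós and Turán [6], Eppstein's method for locating the bicliques of a sparse graph [4], and Szemerédi's regularity lemma [12].

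## 2 Database modelization

### 2.1 Definitions and notations

A database is a boolean matrix $\chi$ with $n$ rows (transactions) and $m$ columns (items). The *support* of a pattern is the set of transactions that contain it. If $X$ has a nonempty support, its *closure* is the set of items common to all the transactions of this support.

**Definition 1 (closed pattern).** *For $1\le\gamma\le n$, a pattern is $\gamma$-closed if it equals its closure and its support has at least $\gamma$ elements. The number of $\gamma$-closed patterns is denoted by $C_\gamma$.*

A closed pattern is determined by its support. The closure of the empty pattern is always counted, so $C_\gamma\ge1$.

Logarithms are natural. We write
$$H(p)=-p\log p-(1-p)\log(1-p),\qquad \psi(p)=\frac{H(p)}{1-p}.$$
Since $\psi'(p)=\log(1/p)/(1-p)^2$, the function $\psi$ is an increasing bijection from $]0,1[$ onto $]0,\infty[$.

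### 2.2 Hypothesis and reference value

**Hypothesis on the sizes.** As in [9], we assume throughout that
$$(\mathcal H_1)\qquad \log m\sim c\log n,\quad c>0.$$
All statements are for $n$ large enough. Constants may depend on $c$ and on the parameters declared fixed, but not on $n$, $\gamma$ or the database.

**Reference value.** Put $\gamma^*=\max(\gamma,\log n)$ and
$$a_p(\gamma)=\left\lfloor\frac{\log(n/\gamma^*)}{\log(1/p)}\right\rfloor,\qquad B_p(\gamma)=\binom m{a_p(\gamma)}.$$
For $\gamma=o(n)$, we have
$$\log B_p(\gamma)\sim\frac{\log m\,\log(n/\gamma)}{\log(1/p)}.\tag{1}$$
For a fixed $\gamma$, more precisely,
$$\log B_p(\gamma)=\frac{\log m\log n-\log(mn)\log\log n}{\log(1/p)}+O(\log n),$$
which agrees with the expansion of [1] for the Bernoulli model.

### 2.3 Probabilistic models

**Model 1 (general model).** *The matrix $\chi$ follows an arbitrary law on $\{0,1\}^{n\times m}$. Its Shannon entropy is $\mathrm{Ent}(\chi)$, and its density is the expected proportion of ones.*

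**Model 2 (Markovian model [9]).** *The transactions are independent. Each is produced by the same fixed Markov chain of order $k$, with any initial distribution. We assume that all the transition probabilities lie in $]0,1[$, and we denote by $p$ the stationary probability of a one.*

The Bernoulli model of parameter $p$ is the case of independent cells. Its entropy is $H(p)mn$, that is, $\psi(p)$ per expected zero. We use one result of [9, Theorem 2] about it. If $\gamma=rn$, where $r\in]0,1[$ is not a power of $p$, then the average number of frequent patterns is equivalent to $m^s/s!$, with $s=\lfloor\log r/\log p\rfloor$.

### 2.4 Tilings

A *tile* is a nonempty rectangle $S\times A$ filled with ones. The *cost* of a rectangle is the length of its description:
$$\mathrm{cost}(S\times A)=\log\left(2mn\binom n{|S|}\binom m{|A|}\right)\le(|S|+|A|)\log(2mn).$$
A *tiling* is a finite sequence of tiles, which may overlap. Its cost is the sum of their costs. The ones that it does not cover are called *residual*. We denote by $V$, $W$ and $Z$ the numbers of covered ones, residual ones and zeros, so that $V+W+Z=mn$.

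**Definition 2 (greedy tiling).** *Let $\Lambda\ge1$. Start from the empty tiling. As long as some tile $T$ contains at least $\Lambda\,\mathrm{cost}(T)$ residual ones, add such a tile. Any final result is a $\Lambda$-greedy tiling.*

The cost of a $\Lambda$-greedy tiling is at most $V/\Lambda\le mn/\Lambda$.

## 3 Theoretical results

The first two theorems concern the general model.

**Theorem 1 (Given entropy).** *Fix $p\in]0,1/2]$. There is a constant $K$ such that every random database with $\mathrm{Ent}(\chi)\ge H(p)mn$ satisfies*
$$\mathbb E[C_\gamma]\ge n^{-K}B_p(\gamma)\qquad\text{for all }1\le\gamma\le n.$$
*The Bernoulli model of parameter $p$ satisfies $\mathbb E[C_\gamma]\le n^KB_p(\gamma)$.*

For a fixed threshold, the first two terms of the Bernoulli expansion are thus a lower bound for every model of the same entropy. The theorem applies, for example, to any given database whose cells are flipped independently with probability $p$.

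Theorem 1 has two limits. The polynomial factor makes it uninformative for proportional thresholds. Moreover, entropy alone does not distinguish $p$ from $1-p$, whereas dense data are the main application of closed patterns. The next theorem addresses both points.

**Theorem 2 (Given entropy and density).** *Fix $\rho\in]0,1[$ and $0<h\le H(\rho)$, and define $p$ by*
$$\psi(p)=\frac h{1-\rho}.$$
*Consider random databases with entropy at least $(h-o(1))mn$ and density at least $\rho-o(1)$.*

*(a) If $\gamma=o(n)$, then*
$$\log\mathbb E[C_\gamma]\ge(1-o(1))\frac{\log m\,\log(n/\gamma)}{\log(1/p)}.$$

*(b) If $\gamma=rn$ for a fixed $r\in]0,1[$ that is not a power of $p$, then $\mathbb E[C_\gamma]=\Omega(m^s)$, where $s=\lfloor\log r/\log p\rfloor$.*

*For each pair $(\rho,h)$, one such model attains both the exponent in (a) and the order in (b).*

**Corollary 1.** *Let the transactions be independent outputs of a stationary ergodic source, with entropy rate $h>0$ and item probability $\rho$. Then (a) and (b) hold for $C_\gamma$ itself, with probability tending to one.*

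These bounds follow from a statement that involves no probabilistic model.

**Theorem 3 (Decomposition).** *Fix $q\in]0,1[$, $\Lambda\ge1$, $\varepsilon>0$ and an integer $s\ge1$. There are constants $K,\delta>0$ such that the following holds for every database and each of its $\Lambda$-greedy tilings.*

*(i) If $C_\gamma<n^{-K}B_q(\gamma)$ for some $\gamma$, then $W\le(q-1/\log n)\,mn$.*

*(ii) If $C_\gamma\le B_q(\gamma)$ for some $\gamma\le\delta n$, then*
$$W\le q(W+Z)+\varepsilon mn.\tag{2}$$

*(iii) If $C_\gamma\le\delta m^s$ for some $\gamma\le q^sn$, then (2) also holds.*

*In case (ii), a randomized algorithm computes from $\chi$ and $\gamma$, in expected polynomial time, a tiling of cost at most $mn/\Lambda$ that satisfies (2).*

Inequality (2) says that, up to $\varepsilon mn$ cells, the density *outside the tiles* is at most $q$. The value $q$ is optimal, as Bernoulli databases of slightly smaller parameter show (see Section 4.5). The algorithm does not enumerate the closed patterns, which may be superpolynomially many. The constants in (ii) and (iii), and the degree of the running time, come from the regularity lemma and are very large. Part (i), Theorem 1 and Theorem 4 do not use this lemma.

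Part (i) also gives the order of magnitude in the second model of [9].

**Theorem 4 (Markovian databases).** *In Model 2, there is a constant $K$ such that, for all $1\le\gamma\le n$,*
$$n^{-K}B_p(\gamma)\le\mathbb E[C_\gamma]\le n^KB_p(\gamma).$$
*The same bounds hold for $C_\gamma$ with probability tending to one.*

The last theorem measures how rare the databases with few closed patterns are. Put $I(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

**Theorem 5 (Lower tail).** *Fix $0<q<p<1$ and let $\gamma=o(n)$. In the Bernoulli model of parameter $p$,*
$$\frac1{mn}\log\Pr[C_\gamma\le B_q(\gamma)]\longrightarrow-\min\{I(q,p),\ \log(1/p)\}.$$

The two terms correspond to lowering the density to $q$ and to filling the database with ones. The second one is the smaller when $p>1/2$ and $q$ is small. The case $p=1/2$ gives an enumeration.

**Corollary 2.** *For fixed $q\in]0,1/2[$ and $\gamma=o(n)$, the number of databases with $C_\gamma\le B_q(\gamma)$ is $e^{(H(q)+o(1))mn}$.*

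## 4 Proofs

Given a tiling, let $w$ be the boolean matrix of its residual ones. A transaction $i$ *carries* a pattern $X$ if $w_{i,j}=1$ for all $j\in X$. We put
$$D=2\Lambda\log(2mn),\qquad\tau=\max(\gamma,D+1)=\Theta(\gamma^*).$$
Each part of Theorem 3 is proved by contraposition. We construct many patterns and show that few of them can share a closure.

### 4.1 Proof of Theorem 3 (i)

**Lemma 1.** *Let the tiling be $\Lambda$-greedy and let $A$ be a $1$-closed pattern. There are at most $n$ sets, each of at most $D$ items, with the following property. Every $X\subseteq A$ carried by more than $D$ transactions of $\mathrm{support}(A)$ lies in one of these sets.*

*Proof.* Let $G_A$ be the bipartite graph between $\mathrm{support}(A)$ and $A$ whose edges are the residual ones. Nonempty sets $S\subseteq\mathrm{support}(A)$ and $A'\subseteq A$ form a tile. Since the greedy process has stopped, they span fewer than $D(|S|+|A'|)/2$ edges. Every nonempty subgraph therefore has a vertex of degree at most $D$. Removing such vertices one by one orders $G_A$ so that each vertex has at most $D$ later neighbours.

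For each transaction, take the set of its later neighbours. Given $X$, consider the first vertex among the items of $X$ and the transactions of $\mathrm{support}(A)$ that carry $X$. It is not an item, because an item would have more than $D$ later neighbours. So it is a transaction, and its later neighbours include $X$. ∎

Suppose that $\varphi=W/(mn)>q-1/\log n$, and let $\gamma$ be any threshold. Put $a=a_q(\gamma)-k_0$, for a constant $k_0$ chosen below. If $a<1$, then $B_q(\gamma)\le m^{k_0}$ and the bound $C_\gamma\ge1$ suffices.

Otherwise, let $w_i$ be the number of residual ones of transaction $i$. By convexity, the number of pairs $(i,X)$ such that $|X|=a$ and $i$ carries $X$ is
$$\sum_i\binom{w_i}a\ge\sum_i\frac{\max(w_i-a,0)^a}{a!}\ge n\left(\varphi-\frac am\right)^a\binom ma.$$
As $a\le\log n/\log(1/q)$, we have $(\varphi-a/m)^a\ge(q-2/\log n)^a\ge c_0q^a$, where $c_0>0$ does not depend on $k_0$. Moreover $nq^a\ge q^{-k_0}\gamma^*$. For $k_0$ large enough, there are thus at least $2\tau\binom ma$ pairs.

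The sets carried by fewer than $\tau$ transactions account for at most $\tau\binom ma$ pairs. Hence at least $\binom ma/n$ sets are carried by $\tau$ transactions or more. Their closures are $\gamma$-closed, and by Lemma 1 at most $n2^D$ of these sets have the same closure. It follows that
$$C_\gamma\ge\frac{\binom ma}{n^22^D}\ge\frac{B_q(\gamma)}{m^{k_0}n^22^D}.$$
The denominator is polynomial in $n$. ∎

### 4.2 Regular blocks

A block $R\times J$ is *$\eta$-regular* if each matrix $f\in\{\chi,w\}$, with mean $\alpha$ on the block, satisfies
$$\Big|\sum_{R'\times J'}(f-\alpha)\Big|\le\eta|R||J|\qquad\text{for all }R'\subseteq R,\ J'\subseteq J.$$

**Lemma 2 (regularity lemma [12]).** *For every $\eta>0$ there is $\xi>0$ with the following property. For all $\chi$ and $w$, the rows and the columns can be partitioned so that all but $\eta mn$ cells lie in $\eta$-regular blocks $R\times J$ with $|R|\ge\xi n$ and $|J|\ge\xi m$.*

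We call these blocks *good*, and recall the standard argument.

*Proof.* Start from the trivial partitions. While the irregular blocks cover more than $\eta mn/2$ cells, refine the partitions along one witness $R'\times J'$ from each of them. Consider the mean squares of the block averages of $\chi$ and $w$. Their sum is at most $2$ and grows by at least $\eta^3/2$ at each step. So the process stops with at most $M=M(\eta)$ classes on each side. Take $\xi=\eta/(4M)$. ∎

**Lemma 3.** *Let $R\times J$ be $\eta$-regular, and let $f_1,\dots,f_t\in\{\chi,w\}$ have means $\alpha_1,\dots,\alpha_t$ on it. Draw $i_1,\dots,i_t$ independently and uniformly from $R$. With probability at least $1-2t\sqrt\eta$, the proportion of $j\in J$ such that $f_u(i_u,j)=1$ for all $u$ is within $t\sqrt\eta$ of $\alpha_1\cdots\alpha_t$. The same holds with rows and columns exchanged.*

*Proof.* Fix $J'\subseteq J$. By regularity, at most $\sqrt\eta|R|$ rows $i$ satisfy $\sum_{j\in J'}f_u(i,j)>\alpha_u|J'|+\sqrt\eta|J|$. The same bound holds for the opposite deviation. Apply this $t$ times, with $J'$ the set of columns kept so far. ∎

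The quantity $W-q(W+Z)$ is the sum of the entries of the matrix
$$x=(1-q)w-q(1-\chi),$$
and these entries lie in $[-1,1]$. On any rectangle, the means $\varphi$ of $w$ and $d$ of $\chi$ satisfy $\varphi\le d$. Therefore
$$\text{mean of }x\ge\varepsilon/2\quad\Longrightarrow\quad\varphi\ge\varepsilon/2\ \text{ and }\ d\ge q+\varepsilon/2.\tag{3}$$

### 4.3 Proof of Theorem 3 (ii) and of the algorithm

The argument of Section 4.1 uses only residual ones, so each new item multiplies the number of usable transactions by $\varphi$. We now want the larger factor $d$. To obtain it, we cut a pattern into $g$ groups and let each group be carried by its own set of transactions.

**Constants.** Suppose that (2) fails, which forces $q+\varepsilon<1$. Put $q_1=q+\varepsilon/4$ and fix $g\ge2$ such that
$$(\varepsilon/2)(q+\varepsilon/2)^{g-1}\ge4q_1^g.$$
Apply Lemma 2 with $\eta\le\varepsilon/2$, small in terms of $q$, $\varepsilon$ and $g$. The sum of $x$ over the good blocks exceeds $\varepsilon mn/2$. So $x$ has mean at least $\varepsilon/2$ on some good block $R\times J$. By (3), the means on this block satisfy $\varphi d^{g-1}\ge4q_1^g$.

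Let $b$ be the largest integer with $\xi nq_1^{gb}\ge4g\tau$. Putting $\ell=\log(n/\gamma^*)\ge\log(1/\delta)$, we have
$$gb=\frac{\ell}{\log(1/q_1)}+O(1),\tag{4}$$
where the $O(1)$ does not depend on $\delta$. In particular $b\ge1$ if $\delta$ is small.

**Configurations.** For $(i_1,\dots,i_g)\in R^g$, let
$$N_t=\{j\in J:\ w_{i_t,j}=1\text{ and }\chi_{i_u,j}=1\text{ for all }u\ne t\}.$$
Let $N_t^u\supseteq N_t$ be the set obtained by dropping the condition on row $i_u$. It does not depend on $i_u$. Call the tuple *typical* if, for all $t$ and all $u\neq t$,
$$|N_t|\ge2^{-1/g}\varphi d^{g-1}|J|,\qquad|N_t^u|\le2^{1/g}\varphi d^{g-2}|J|,\qquad|N_t^t|\le2^{1/g}d^{g-1}|J|.$$
By Lemma 3, at least half of the tuples are typical when $\eta$ is small enough.

A *configuration* is a typical tuple together with a list $X=(X_1,\dots,X_g)$, where $X_t$ is a sequence of $b$ items of $N_t$. Repetitions are allowed. The number of configurations is at least
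$$Q=\tfrac12|R|^g\,2^{-b}\big(\varphi d^{g-1}|J|\big)^{gb}.$$

**Many lists have all their groups well carried.** Let $P_u(X)$ be the set of transactions that contain all the items of $X$ and carry $X_u$. It depends only on $X$, and $i_u\in P_u(X)$ in every configuration.

Fix $u$ and count the configurations with $|P_u(X)|<\tau$. First choose the rows other than $i_u$. They must extend to a typical tuple, so the upper bounds on the sets $N_t^u$ hold. Then choose each $X_t$ in $N_t^u$, and finally choose $i_u$ in $P_u(X)$. The number of choices is at most
$$|R|^{g-1}\,2^b\big(\varphi d^{g-2}|J|\big)^{(g-1)b}\big(d^{g-1}|J|\big)^b\,\tau
=Q\,\frac{2\tau}{|R|}\left(\frac4{\varphi d^{g-1}}\right)^b\le Q\,\frac{2\tau}{\xi nq_1^{gb}}\le\frac Q{2g}.$$
Hence at least $Q/2$ configurations satisfy $|P_u(X)|\ge\tau$ for every $u$. Call a list with this property *rich*. A list belongs to at most $|R|^g$ configurations, so the number of rich lists is at least
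$$\Gamma=\tfrac14(\nu m)^{gb},\qquad\text{where }\nu=\xi q_1^g.$$

**Closures.** The closure $A$ of a rich list $X$ is $\gamma$-closed, and each $P_u(X)$ lies in $\mathrm{support}(A)$. Given $A$, Lemma 1 leaves at most $nD^b$ choices for each $X_u$. Thus
$$C_\gamma\ge\Gamma/(nD^b)^g.$$
By (4), the logarithm of the right-hand side is at least
$$\left((1-o(1))\frac\ell{\log(1/q_1)}-O(1)\right)\log m,$$
whereas $\log B_q(\gamma)\le\ell\log m/\log(1/q)$. Since $q_1>q$ and $\ell\ge\log(1/\delta)$, a small enough $\delta$ gives
$$\Gamma/(nD^b)^g\ge2B_q(\gamma).\tag{5}$$
This proves (ii).

**Algorithm.** Start from the empty tiling and repeat the following step while (2) fails. Draw $gb$ items independently and uniformly. If their support is nonempty, compute their closure $A$ and repeatedly delete from $G_A$ a vertex of degree at most $D$. If a nonempty graph remains, its vertices form a tile $S\times A'$ with more than $D(|S|+|A'|)/2\ge\Lambda\,\mathrm{cost}(S\times A')$ residual ones. Add this tile to the tiling.

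The cost never exceeds $mn/\Lambda$, and at most $mn$ tiles are added. The count of rich lists did not use the greedy property, so it applies to the current tiling. If the deletions empty $G_A$, then the conclusion of Lemma 1 holds for $A$. As $C_\gamma\le B_q(\gamma)$, (5) shows that at most $\Gamma/2$ rich lists have such a closure. Each step therefore adds a tile with probability at least $\nu^{gb}/8=n^{-O(1)}$. ∎

### 4.4 Proof of Theorem 3 (iii)

Suppose that (2) fails, and apply Lemma 2 with a small $\eta<\varepsilon/2$. For a column class $J$, let $x(J)$ be the mean of $x$ on the columns of $J$. Let $y(J)$ be the proportion of their cells that lie outside good blocks. With weights $|J|/m$, the average of $x(J)$ exceeds $\varepsilon$ and that of $y(J)$ is at most $\eta$. So some class satisfies
$$x(J)-\frac{\varepsilon}{2\eta}\,y(J)>\frac\varepsilon2.$$
For this class, $x(J)>\varepsilon/2$ and $y(J)\le2\eta/\varepsilon<1$. In particular $|J|\ge\xi m$.

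Let $\varphi_R$ and $d_R$ be the means of $w$ and $\chi$ on $R\times J$. By (3) and convexity,
$$\sum_R|R|d_R^s\ge(q+\varepsilon/2)^sn,\qquad\sum_R|R|\varphi_R^s\ge(\varepsilon/2)^sn.$$
Draw $X$ uniformly from $J^s$. Compare the number of transactions containing $X$ with the first sum, and the number carrying $X$ with the second. By Lemma 3, each difference has expected absolute value at most $(3s\sqrt\eta+2\eta/\varepsilon)n$. Put $\beta=(\varepsilon/2)^s/2$. For $\eta$ small enough, Markov's inequality shows that at least half of the sequences $X$ are contained in at least $q^sn$ transactions and carried by at least $\beta n$.

Let $A$ be the closure of such a sequence. It is $\gamma$-closed. Let $A'$ be the set of items of $A$ that have at least $\beta n$ residual ones in $\mathrm{support}(A)$. This set depends only on $A$ and contains the items of $X$. Since $\mathrm{support}(A)\times A'$ is a tile, the greedy property gives
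$$\beta n|A'|<\Lambda\big(\log(2mn)+n\log2+|A'|\log m\big).$$
Hence $|A'|\le\Lambda/\beta$ for large $n$, and $C_\gamma\ge\frac12(\xi\beta m/\Lambda)^s$. This exceeds $\delta m^s$ when $\delta$ is small. ∎

### 4.5 Proof of Theorem 4

The sum of $e^{-\mathrm{cost}}$ over all nonempty rectangles is $1/2$. Over all finite sequences of rectangles, we thus have
$$\sum e^{-\mathrm{cost}}=2.\tag{6}$$

**Lower bound.** Let $\sigma<1$ be the largest transition probability, and take $\Lambda=\max(1,2/\log(1/\sigma))$. A fixed sequence of rectangles covering $V$ cells is filled with ones with probability at most $\sigma^{V-kn}$. If $V\ge\Lambda\,\mathrm{cost}$ and $V\ge4kn$, this is at most $e^{-\mathrm{cost}}\sigma^{kn}$. By (6), with probability tending to one, every $\Lambda$-greedy tiling has $V<4kn$.

The number of ones has mean $pmn+O(n)$ and variance at most $nm^2$. So $W>(p-1/\log n)mn$ with probability tending to one. Theorem 3 (i) gives the lower bounds.

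**Upper bound.** Let $\mu(A)$ be the probability that a transaction contains $A$, and put $\theta=\gamma^*/(2en)$. Call $A$ *likely* if $\mu(A)>\theta$, and let $N$ be the number of likely patterns. There are at most $mN$ minimal unlikely patterns. An unlikely $\gamma$-closed pattern is determined by its support, which is a set of $y\ge\gamma$ transactions that all contain some minimal unlikely pattern. Therefore
$$\mathbb E[C_\gamma]\le N+mN\sum_{y\ge\gamma}\frac{(n\theta)^y}{y!}\le2mnN.$$
Indeed, the sum is at most $e^{n\theta}\le n$ if $\gamma\le\log n$, and its terms are at most $2^{-y}$ otherwise.

Write $A=\{j_1<\dots<j_v\}$ and $j_0=0$. The chain converges geometrically, so there are constants $K_0$ and $\omega<1$ with the following property. If $j_t>k$, the probability of item $j_t$ given the cells up to $j_{t-1}$ is at most $\pi(j_t-j_{t-1})$, where
$$\pi(u)=\min(\sigma,\ p+K_0\omega^u)\ge p.$$
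At most $k$ items are excluded, so $\mu(A)\le p^{-k}\prod_t\pi(j_t-j_{t-1})$.

Put $a=a_p(\gamma)+1$, $b=\log(8m/a)/\log(1/p)$ and $z=e^{-a/m}$. For $u>b$ and large $n$, we have $\pi(u)^b\le2p^b$. Consequently
$$\sum_{u\ge1}\pi(u)^bz^u\le b\sigma^b+2p^b\,\frac ma=o(1)+\frac14\le\frac12.$$
The gaps $j_t-j_{t-1}$ add up to at most $m$, and $z^m=e^{-a}$. Hence
$$N\le\theta^{-b}\sum_A\mu(A)^b\le(\theta p^k)^{-b}e^a\sum_{v\ge0}2^{-v}.$$
Finally, $\theta\ge p^a/(2e)$ and $p^{-ab}=(8m/a)^a\le8^a\binom ma$. As $a$ and $b$ are $O(\log n)$, we obtain $N\le n^{O(1)}B_p(\gamma)$. This bounds the mean, and Markov's inequality bounds $C_\gamma$. ∎

### 4.6 Proof of Theorem 1

A given sequence of rectangles is a tiling of exactly those databases obtained by putting ones in it and filling the other cells freely. By (6), for every $q\in]0,1[$,
$$\sum_{(\chi,\ \text{tiling of }\chi)}e^{-\mathrm{cost}}q^W(1-q)^Z=2.\tag{7}$$

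Take $\Lambda=2/p$ and $p'=p-1/\log n$. Let $K$ be given by Theorem 3 (i) with $q=p$. Let $\mathcal F$ be the set of databases such that $C_\gamma<n^{-K}B_p(\gamma)$ for some $\gamma$.

A $\Lambda$-greedy tiling of $\chi\in\mathcal F$ has $W\le p'mn$ and $e^{-\mathrm{cost}}\ge e^{-pV/2}\ge(1-p')^V$. Since $p'\le1/2$,
$$e^{-\mathrm{cost}}p'^{\,W}(1-p')^Z\ge p'^{\,W}(1-p')^{mn-W}\ge e^{-H(p')mn}.$$
Applying (7) to $p'$ gives $|\mathcal F|\le2e^{H(p')mn}$. Conditioning on whether $\chi\in\mathcal F$, we get
$$H(p)mn\le\mathrm{Ent}(\chi)\le2\log2+H(p')mn+\Pr[\chi\notin\mathcal F]\,mn\log2.$$
As $H'(p)\ge0$ and $H''\le-4$, we have $H(p)-H(p')\ge2/\log^2n$. So $\Pr[\chi\notin\mathcal F]\ge1/\log^2n$, and the lower bound follows after increasing $K$. The upper bound is a case of Theorem 4. ∎

### 4.7 Proofs of Theorem 2 and Corollary 1

For $0<\varepsilon<1$, let $\mathcal S=\mathcal S(q,\varepsilon)$ be the set of databases having a $(1/\varepsilon)$-greedy tiling that satisfies (2). Such a tiling has cost at most $\varepsilon mn$, and $W\le(qZ+\varepsilon mn)/(1-q)$. Substituting these two bounds in (7) gives
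$$\sum_{\chi\in\mathcal S}e^{-\psi(q)Z}\le2e^{\lambda\varepsilon mn},\qquad\text{where }\lambda=1+\frac{\log(1/q)}{1-q}.\tag{8}$$

**Lower bounds.** Fix $q<p$. Then $\Delta=h-(1-\rho)\psi(q)$ is positive, and we take $\varepsilon=\Delta/(3\lambda)$.

For any law on a finite set and any function $f$, Jensen's inequality gives $\mathrm{Ent}+\mathbb E[f]\le\log\sum e^f$. Apply this to $f=-\psi(q)Z$, conditionally on $\chi\in\mathcal S$ and then on $\chi\notin\mathcal S$. With (8), we obtain
$$(\Delta-o(1))mn\le\mathrm{Ent}(\chi)-\psi(q)\mathbb E[Z]\le2\log2+\lambda\varepsilon mn+\Pr[\chi\notin\mathcal S]\,mn\log2.$$
Thus $\Pr[\chi\notin\mathcal S]\ge\Delta/2$.

If $\gamma=o(n)$, Theorem 3 (ii) shows that $C_\gamma>B_q(\gamma)$ outside $\mathcal S$. Using (1) and letting $q$ tend to $p$ proves (a). Part (b) is trivial for $s=0$. For $s\ge1$, we have $r<p^s$. Choose $q<p$ with $r<q^s$ and apply Theorem 3 (iii).

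**Optimality.** The assumption $h\le H(\rho)$ means that $p\le\rho$. Put $\alpha=(1-\rho)/(1-p)\le1$. Take a Bernoulli database of parameter $p$ on $\lfloor\alpha m\rfloor$ items, and put the other items in every transaction. Its density is $\rho+o(1)$ and its entropy is $(h+o(1))mn$. The added items do not change $C_\gamma$. Theorem 4 gives equality in (a), and the result of [9] recalled in Section 2.3 gives $O(m^s)$ in (b).

**Ergodic sources.** Let $P$ be the law of $\chi$. By the Shannon–McMillan theorem [10], the quantity $-\frac1m\log$ (probability of a transaction) tends to $h$ in $L^1$. Averaging over the rows, $-\log P(\chi)/(mn)$ tends to $h$ in probability. Likewise, $Z/(mn)$ tends to $1-\rho$ by the ergodic theorem.

So $P(\chi)\le e^{-\psi(q)Z-2\lambda\varepsilon mn}$ with probability tending to one. By (8), the databases of $\mathcal S$ with this property have total probability at most $2e^{-\lambda\varepsilon mn}$. Hence $\Pr[\chi\notin\mathcal S]\to1$, and we conclude as above. ∎

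### 4.8 Proof of Theorem 5

**Upper bound.** Fix $0<\varepsilon<1$. By Theorem 3 (ii), the event $C_\gamma\le B_q(\gamma)$ is contained in $\mathcal S(q,\varepsilon)$. By Chernoff's bound, the databases with $Z>(1-q)mn$ have total probability at most $e^{-I(q,p)mn}$. By (8), the other databases of $\mathcal S$ have total probability at most
$$2e^{\lambda\varepsilon mn}\max_{0\le Z\le(1-q)mn}p^{mn-Z}(1-p)^Ze^{\psi(q)Z}.$$
The logarithm of the maximized term is affine in $Z$. Its values at the two endpoints are $-mn\log(1/p)$ and $-mnI(q,p)$. It remains to let $\varepsilon$ tend to $0$.

**Lower bound.** The database filled with ones has a single closed pattern and probability $p^{mn}$.

Now fix $q'<q$ and consider the Bernoulli law of parameter $q'$. By Theorem 4 and (1), the event
$$C_\gamma\le B_q(\gamma)\quad\text{and}\quad|Z-(1-q')mn|\le(mn)^{2/3}$$
has probability tending to one. On this event, replacing $q'$ by $p$ multiplies the probability of each database by $e^{-(I(q',p)+o(1))mn}$. Letting $q'$ tend to $q$ completes the proof. ∎

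## 5 Conclusion

We have determined how few closed patterns a large random database of positive entropy per cell can have on average. For a given entropy, the minimum is reached up to a polynomial factor by a Bernoulli model. For a given entropy and density, the minimal exponent is that of the Bernoulli model with the same entropy per zero. At a fixed threshold, a model with polynomially many closed patterns on average must therefore have entropy $o(mn)$, and Theorem 3 provides tiles that compress its typical databases.

Several questions remain open. We do not know whether Theorem 2 (a) holds up to a polynomial factor, as Theorem 1 does. A proof without the regularity lemma could also make the tiling algorithm practical. Finally, our parameters are constants, and the precise trade-off between entropy and closed patterns is still to be found when the entropy is $o(mn)$.
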